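# The Sample Cost of Polynomial-Time Learning of Discrete Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Vuffray, Misra and Lokhov showed that discrete graphical models given in an arbitrary basis can be learned in polynomial time from conditional statistics. The number of samples is then governed by a local quantity, essentially the conditional Fisher information, and can far exceed what the family itself requires. We determine how much of this excess any polynomial-time algorithm can remove. We consider binary models with $p$ variables, interaction order $L\ge2$, bounded interaction strength and one unknown parameter. Unless $\mathsf{NP}=\mathsf{RP}$, polynomial-time algorithms need $\Omega(p^L/\log^2p)$ samples on families for which a single sample suffices. A weighted form of interaction screening never needs more than $O(p^L/\log^2p)$ times the minimax number of samples, so this factor is exact up to constants. The worst case is confined to one short interval of parameter values, outside of which the factor drops to $O(p^{\lceil L/2\rceil})$. This second exponent is also optimal unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. Finally, we show that the Fisher information exceeds the conditional Fisher information by at most a factor $O(p^{\lceil L/2\rceil})$, and that this is sharp.

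## 1 Introduction

A graphical model is seldom fitted without prior knowledge. Symmetries tie couplings together, some interactions have been measured beforehand, and often only a few numbers remain unknown. Such knowledge can greatly reduce the amount of data needed. Maximum likelihood exploits it, but requires a partition function that is generally intractable. We ask how much of the saving survives when the learner must run in polynomial time.

Tractable estimators go back to the pseudo-likelihood [1]. For sparse or $\ell_1$-bounded models without further constraints, efficient algorithms [2, 3, 4] achieve the optimal logarithmic dependence on the number of variables [5]. Vuffray, Misra and Lokhov [6] extended interaction screening to arbitrary bases and constraint sets. Their bound depends on a local learnability constant. They relate it to the conditional Fisher information, which they expect to enter every analysis based on conditional statistics. This leaves open whether a polynomial-time method using other statistics can approach, for each given basis, the least number of samples that the basis permits.

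The closest negative results either restrict the method or change the task. Estimation from sufficient statistics alone is hard [7, 8], and so is evaluating the likelihood in a continuous polynomial family [9]. In both settings, efficient estimators using the full samples exist. Koehler, Heckett and Risteski [10] relate score matching and pseudo-likelihood to restricted functional inequalities, and prove lower bounds for score matching. Hardness is also known for identity testing at super-logarithmic interaction strength [11] and for learning to sample [12]. Sample–time tradeoffs based on $\mathsf{NP}$-hardness have been obtained in PAC learning [13].

In this work, we find the exact cost of polynomial time for binary families with one unknown parameter. The worst-case ratio between the polynomial-time and minimax sample sizes is $\Theta(p^L/\log^2p)$. At a typical parameter value it is $p^{\lceil L/2\rceil}$, up to a factor $\log^2p$. The lower bounds apply to all polynomial-time estimators with access to full samples. They use only worst-case complexity assumptions and hold at every $\ell_1$-width above one. A single convex estimator attains both upper bounds. The two exponents come from Taylor expansion at one point and Hermite interpolation at two points.

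## 2 Problem formulation

This section defines the families, the benchmark against which estimators are measured, and the two notions of Fisher information.

### 2.1 Families with a prescribed basis

We identify functions of $\sigma\in\{-1,1\}^p$, $p\ge2$, with multilinear polynomials. Let $\sigma^i$ be $\sigma$ with spin $i$ flipped, and set
$$\partial_if(\sigma)=\tfrac12\sigma_i\big(f(\sigma)-f(\sigma^i)\big),\qquad \partial_S=\prod_{i\in S}\partial_i .$$
Thus $\sigma_i\partial_if$ is the locally centered function of [6]. We write $\|\nabla f\|^2=\sum_i(\partial_if)^2$ and $\|\nabla^2f\|^2=\sum_{i,j}(\partial_i\partial_jf)^2$.

A *family of order $L$ and strength $\gamma$* is given by polynomials $H,T$ of degree at most $L$, with rational coefficients, through
$$\mu_\theta(\sigma)\propto\exp\big(H(\sigma)+\theta T(\sigma)\big),\qquad\theta\in[-1,1], \tag{1}$$
where $|\partial_i(H+\theta T)|\le\gamma$ for all $i,\sigma,\theta$. Its *width* is the maximum, over $i$ and $\theta$, of the $\ell_1$-norm of the coefficients of $H+\theta T$ on monomials containing $\sigma_i$. Width at most $\gamma$ implies strength $\gamma$. Our upper bounds assume only bounded strength, and our hard families have bounded width.

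These families belong to the framework of [6]: use the monomial basis of order $L$ and let each local constraint set be a line segment. Equivalently, take $T$ as the only basis function with an unknown coefficient.

Throughout, $L\ge2$ and $\gamma$ are fixed, and
$$r=\lceil L/2\rceil .$$
Positive constants $c,C$ may change from line to line. They depend only on $L$ and $\gamma$ unless stated otherwise.

### 2.2 Estimation problem

Let $\alpha\in(0,1/3]$ be a rational accuracy. An estimator receives $H,T,\alpha$ and independent samples from $\mu_{\theta^*}$. It *succeeds at $\theta^*$* if $|\widehat\theta-\theta^*|\le\alpha$ with probability at least $0.9$. It is *efficient* if it is a randomized algorithm running in time polynomial in the length of its input, samples included.

**Definition 1 (Minimax Sample Size).** For a given family, $n^*=n^*(\alpha)$ is the least $n\ge1$ for which some estimator using $n$ samples, with unlimited computation, succeeds at every $\theta^*\in[-1,1]$.

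### 2.3 Conditional and global Fisher information

The local learnability constant of [6] at node $i$ is $\rho_i=\mathbb E[(\partial_iT)^2]$. Put $\rho=\sum_i\rho_i$. The total conditional Fisher information $\sum_i\mathbb E[\operatorname{Var}(T\mid\sigma_{\setminus i})]$ lies between $\rho/\cosh^2\gamma$ and $\rho$. The ordinary Fisher information is $\operatorname{Var}(T)$. Our first result compares the two without any mixing assumption.

**Theorem 1 (Sharp Comparison of Fisher Informations).** *Let $\mu\propto e^{\mathcal H}$, where $\deg\mathcal H\le L$ and $|\partial_i\mathcal H|\le\gamma$ for all $i$. Every polynomial $T$ of degree at most $L$ satisfies*
$$c\,\mathbb E\|\nabla T\|^2\le\operatorname{Var}(T)\le C\,p^{\lceil L/2\rceil}\,\mathbb E\|\nabla T\|^2. \tag{2}$$
*For every $\gamma>1$, the upper bound is attained up to a constant under a pairwise model of width at most $\gamma$.*

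Applied to linear combinations of basis functions, (2) compares the Fisher matrices of families with any number of parameters. The proof is in Appendix A.

## 3 Weighted interaction screening

This section presents the estimator that attains our upper bounds.

### 3.1 The weighted estimator

We sum the screening objective of [3, 6] over all nodes and damp samples at which $T$ has large derivatives. For a polynomial $f$, define
$$G_f(\sigma)=\sum_{S\ne\emptyset}\big(\partial_Sf(\sigma)\big)^2 .$$
Set $f=\alpha T$, $w=1/(1+G_f)$ and $w_i(\sigma)=\frac12(w(\sigma)+w(\sigma^i))$. The *weighted screening estimator* returns a point within $\alpha/2$ of a minimizer over $[-1,1]$ of the convex function
$$\mathcal S_n(\theta)=\frac1n\sum_{t=1}^n\sum_{i=1}^pw_i(\sigma^{(t)})\exp\Big(-\sigma_i^{(t)}\,\partial_i(H+\theta T)(\sigma^{(t)})\Big). \tag{3}$$
Its performance is governed by a truncated analogue of $\alpha^2\rho$,
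$$\eta(\theta)=\mathbb E_\theta\left[\frac{G_f}{1+G_f}\right].$$

### 3.2 Sample complexity relative to the minimax benchmark

**Proposition 1 (Error Bound).** *The weighted screening estimator is efficient, and it succeeds at $\theta^*$ whenever $n\ge C/\eta(\theta^*)$.*

Since $\eta\ge\alpha^2\rho_i/(1+\gamma^2)$ for every $i$, this requires $O(\alpha^{-2}\rho_i^{-1})$ samples. The general bound of [6] scales as $\alpha^{-4}\rho_i^{-2}$. The next statement says that $\eta$ cannot be very small at two separated points of a statistically easy family.

**Proposition 2 (Two-Point Bound).** *If $|\theta-\theta'|\ge3\alpha$, then $\eta(\theta)+\eta(\theta')\ge c/(p^rn^*)$.*

**Theorem 2 (Upper Bounds on the Cost of Polynomial Time).** *For every family of order $L$ and strength $\gamma$, the weighted screening estimator succeeds*

*(a) at every $\theta^*$, if $n\ge C\,n^*p^L/\log^2p$;*

*(b) at every $\theta^*$ outside one interval of length $3\alpha$, if $n\ge C\,n^*p^{\lceil L/2\rceil}$.*

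The proofs are in Appendix B.

## 4 Lower bounds for efficient estimators

This section shows that neither exponent in Theorem 2 can be lowered. The hard families have several phases. The identity of the dominant phase determines the parameter, but only to a learner who knows the weights of the competing phases. We make those weights hard to compute. An efficient learner is then left with the fluctuations inside one phase, where we make $T$ as flat as its degree allows.

### 4.1 From circuits to phases

Consider a circuit of NAND gates with $k$ wires, counting inputs and gate outputs. Designate $K$ of its inputs as *labels*. Let $\mathcal A\subseteq\{0,1\}^k$ be the set of wire values of accepting computations, and assume that it is nonempty. Let $U,W$ be polynomials in the labels, not necessarily multilinear, of degree at most $L$. Assume that their coefficients are rational and bounded in absolute value by $C_0\log p$. Define
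$$\pi_\theta(y)\propto\mathbf 1[y\in\mathcal A]\,\exp\big(U(y)+\theta W(y)\big).$$

**Proposition 3 (Embedding a Circuit).** *Let $\gamma>1$. There are constants $p_0,C$, depending only on $L,\gamma,K,C_0$, such that for $p\ge\max(p_0,k^{20})$ one can construct in polynomial time a family of order $L$ and width at most $\gamma$ with the following properties. There are a map $\sigma\mapsto y(\sigma)\in\{0,1\}^k$ and distributions $(\nu_y)_{y\in\mathcal A}$, all independent of $\theta$, such that:*

*(i) For all $\theta$ and $E\subseteq\{0,1\}^k$, we have $\mu_\theta(y(\sigma)\in E)\le2\pi_\theta(E)+e^{-p^{1/20}}$.*

*(ii) Given $y\in\mathcal A$, one can sample $\nu_y$ in polynomial time, up to total variation $2^{-p}$.*

*(iii) Let $1\le d\le L$. If all partial derivatives of $W$ of orders $1,\dots,d-1$ vanish at $y\in\mathcal A$, then for all $\theta$ and $n$,*
$$\operatorname{TV}\big(\mu_\theta^{\otimes n},\nu_y^{\otimes n}\big)\le2n\big(1-\pi_\theta(y)\big)+ne^{-p^{1/20}}+C\sqrt{\frac{n\log^2p}{p^d}}. \tag{4}$$

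Encoding bits by the phases of bistable blocks is a standard device in hardness proofs [14, 15, 12]. What we need in addition is the order of flatness $d$ in (4). The proof is in Appendix C.

### 4.2 Worst-case and typical parameters

A polynomial of degree $L$ can be flat to order $d=L$ at one phase. This gives our main lower bound.

**Theorem 3 (Lower Bound at the Worst Parameter).** *Fix $L\ge2$, $\gamma>1$ and $\alpha$. There is $c=c(L,\gamma,\alpha)>0$ with the following property. Suppose that an efficient estimator draws at most*
$$c\,p^L/\log^2p$$
*samples and finds the sign of $\theta^*\in\{-1,1\}$ with probability at least $2/3$, for all large $p$ and all families of order $L$ and width at most $\gamma$ with $n^*(\alpha)=1$. Then $\mathsf{NP}=\mathsf{RP}$.*

At the hard parameter of the constructed families, $\rho=\Theta(\log^2p/p^L)$; see Remark 1 in Appendix D. The lower bound is therefore the inverse of the conditional Fisher information. On these families, that quantity governs every efficient estimator, whether or not it uses conditional statistics.

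A polynomial of degree $L$ can also be flat to order $d=r$ at many phases, while taking different values on them. This makes almost all parameter values hard at once.

**Theorem 4 (Lower Bound at a Typical Parameter).** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Fix $L\ge2$, $\gamma>1$, $\alpha$ and $\epsilon>0$. There is $c=c(L,\gamma,\alpha,\epsilon)>0$ with the following property. For every efficient estimator drawing at most*
$$c\,p^{\lceil L/2\rceil}/\log^2p$$
*samples, and for infinitely many $p$, there is a family of order $L$ and width at most $\gamma$ with $n^*(\alpha)=1$ on which*
$$\mathbb P\big(|\widehat\theta-\theta^*|\le\alpha\big)\le\alpha+\epsilon\qquad\text{for }\theta^*\text{ uniform on }[-1,1].$$

The constant estimate $\widehat\theta=0$ already achieves probability $\alpha$, so the samples are almost useless to the estimator. Both theorems are proved in Appendix D.

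**Table 1.** Extremal ratios over families of order $L$ and width at most $\gamma$, for $\gamma>1$.

| Ratio | Upper bound | Lower bound | Assumption for lower bound |
|---|---|---|---|
| Efficient to minimax samples, worst parameter | $O(p^L/\log^2p)$ | $\Omega(p^L/\log^2p)$ | $\mathsf{NP}\ne\mathsf{RP}$ |
| Efficient to minimax samples, typical parameter | $O(p^{\lceil L/2\rceil})$ | $\Omega(p^{\lceil L/2\rceil}/\log^2p)$ | $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ |
| Fisher to conditional Fisher information | $O(p^{\lceil L/2\rceil})$ | $\Omega(p^{\lceil L/2\rceil})$ | none |

Table 1 collects the results. The closest earlier upper bounds concern the pseudo-likelihood summed over all nodes of a pairwise model [16, 17]. The Frobenius-norm guarantee of [17] yields the factor $p^2$ up to logarithms, and the variance estimates in those works are precursors of our Lemmas 2 and 3. The work [9] gives polynomial bounds for score matching in a continuous family, without sharp exponents. Among lower bounds, the idea of feeding an algorithm samples from an easily simulated phase appears in [11], where the interaction strength diverges. We know of no earlier matching bounds at constant interaction strength.

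## 5 Conclusion and future work

The local learnability constant of [6] cannot be replaced by the information-theoretic difficulty of the given family. Under standard complexity assumptions, polynomial time costs a factor $\Theta(p^L/\log^2p)$ in samples in the worst case, and about $p^{\lceil L/2\rceil}$ at a typical parameter. Weighted interaction screening is optimal in the first sense, and optimal up to $\log^2p$ in the second.

Our lower bounds use dense families that are part of the input, and they do not apply to the unconstrained monomial basis. Theorem 2 covers binary variables and one unknown parameter. Determining the exact cost for larger alphabets and many parameters remains open, as does the remaining factor $\log^2p$ in Theorem 4.

## References

[1] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[2] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.

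[3] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. NeurIPS, 2016.

[4] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.

[5] N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

[6] M. Vuffray, S. Misra, A. Lokhov. Efficient learning of discrete graphical models. NeurIPS, 2020. arXiv:1902.00600.

[7] A. Montanari. Computational implications of reducing data to sufficient statistics. arXiv:1409.3821.

[8] G. Bresler, D. Gamarnik, D. Shah. Hardness of parameter estimation in graphical models. NeurIPS, 2014.

[9] C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, A. Risteski. Provable benefits of score matching. arXiv:2306.01993.

[10] F. Koehler, A. Heckett, A. Risteski. Statistical efficiency of score matching: the view from isoperimetry. arXiv:2210.00726.

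[11] I. Bezáková, A. Blanca, Z. Chen, D. Štefankovič, E. Vigoda. Lower bounds for testing graphical models: colorings and antiferromagnetic Ising models. *JMLR*, 2020.

[12] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

[13] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. FOCS, 2025.

[14] A. Sly. Computational transition at the uniqueness threshold. FOCS, 2010.

[15] A. Galanis, A. Kalavasis, A. V. Kandiros. On sampling from Ising models with spectral constraints. RANDOM, 2024.

[16] S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.

[17] Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. arXiv:2004.09370.

[18] Y. Filmus, H. Hatami, N. Keller, N. Lifshitz. On the sum of the $L_1$ influences of bounded functions. *Israel J. Math.*, 2016.

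[19] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[20] R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS, 1995.

# Appendices

Appendix A proves the inequalities for polynomials. Appendix B analyzes the estimator. Appendix C constructs the embedding of circuits, and Appendix D gives the two reductions.

## A Proofs of the comparison of Fisher informations

Let $\mu\propto e^{\mathcal H}$ be as in Theorem 1. Put $h_i=\partial_i\mathcal H$ and $\xi_i=\sigma_ie^{-\sigma_ih_i}$. Since $\mu(\sigma_i\mid\sigma_{\setminus i})=e^{\sigma_ih_i}/(2\cosh h_i)$, every function $g$ satisfies
$$\mathbb E[\xi_ig\mid\sigma_{\setminus i}]=\frac{\partial_ig}{\cosh h_i},\qquad\mathbb E[\xi_i^2\mid\sigma_{\setminus i}]=1. \tag{5}$$

Call a positive function $v$ *regular* if $v(\sigma^i)\le9v(\sigma)$ and $\|\nabla v(\sigma)\|\le12\sqrt L\,v(\sigma)$ for all $i,\sigma$. Write $v_i(\sigma)=\frac12(v(\sigma)+v(\sigma^i))$, which does not depend on $\sigma_i$.

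**Lemma 1 (Taylor and Hermite Bounds).** *If $\deg f\le L$, then for all $\sigma,\tau\in\{-1,1\}^p$,*
$$(f(\tau)-f(\sigma))^2\le Cp^L\,G_f(\sigma), \tag{6}$$
$$(f(\tau)-f(\sigma))^2\le Cp^r\big(G_f(\sigma)+G_f(\tau)\big). \tag{7}$$

**Lemma 2 (Weighted Moment Bounds).** *Let $v$ be regular and $\deg g\le L$. Then $Y=\sum_iv_i\,\xi_i\,\partial_ig$ has mean zero, and*
$$\mathbb E[Y^2]\le C\,\mathbb E\big[v^2(\|\nabla g\|^2+\|\nabla^2g\|^2)\big], \tag{8}$$
$$\mathbb E\big[v^2\|\nabla g\|^2\big]\le C\,\mathbb E[v^2g^2]. \tag{9}$$

Apply (9) to $g=\partial_Sf$ and sum over $|S|=j$, successively for $j=1,\dots,L-1$. For every regular $v$ and $\deg f\le L$, this gives
$$\mathbb E[v^2G_f]\le C\,\mathbb E\big[v^2\|\nabla f\|^2\big]. \tag{10}$$

We also use the polynomial $\psi$ determined by
$$\psi(0)=0,\qquad\psi(1)=1,\qquad\psi'(t)\propto\big(t(1-t)\big)^{r-1}. \tag{11}$$
It has rational coefficients and degree $2r-1\le L$. We deduce the theorem first and then prove the lemmas.

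**Proof of Theorem 1: Sharp Comparison of Fisher Informations.** The lower bound is (9) with $v=1$ and $g=T-\mathbb ET$. For independent $\sigma,\tau\sim\mu$, equations (7) and (10) give
$$\operatorname{Var}(T)=\tfrac12\mathbb E(T(\tau)-T(\sigma))^2\le Cp^r\,\mathbb EG_T\le Cp^r\,\mathbb E\|\nabla T\|^2 .$$

For sharpness, take one Curie–Weiss block of odd size $p$ or $p-1$, with $x$ and $y$ as in Lemma 5 below, and let $T=\psi(x)$. By that lemma, $\operatorname{Var}(T)\to1/4$. Flipping a spin moves $x$ by $O(1/p)$, so
$$|\partial_iT|\le Cp^{-1}\big(|x-y|+1/p\big)^{r-1}.$$
Lemma 5 now gives $\mathbb E\|\nabla T\|^2\le Cp^{-r}$. ∎

### A.1 Interpolation

**Proof of Lemma 1.** Let $q(t)=f(\sigma+t(\tau-\sigma))$, a polynomial of degree at most $L$. For $1\le j\le L$, Cauchy–Schwarz gives
$$|q^{(j)}(0)|=j!\,\Big|\sum_{|S|=j}\partial_Sf(\sigma)\prod_{i\in S}(\tau_i-\sigma_i)\Big|\le j!\,2^jp^{j/2}\sqrt{G_f(\sigma)} .$$
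The same bound holds for $q^{(j)}(1)$ with $G_f(\tau)$. Taylor's formula at $0$ proves (6).

The polynomial $q'$ has degree at most $2r-1$. By Hermite interpolation, it is a linear function of the $2r$ numbers $q^{(j)}(0),q^{(j)}(1)$ with $1\le j\le r$. Hence $q(1)-q(0)=\int_0^1q'$ is a linear combination of these numbers, with coefficients depending only on $r$. This proves (7). ∎

### A.2 Moment bounds

**Lemma 3 (Variance of Screening Sums).** *If $u_i$ does not depend on $\sigma_i$ for each $i$, then*
$$\mathbb E\Big(\sum_i\xi_iu_i\Big)^2\le(1+2L^2\gamma e^{2\gamma})\sum_i\mathbb E[u_i^2]+\sum_{i,j}\mathbb E[(\partial_ju_i)^2].$$

**Proof.** We first bound $\sum_j|\partial_jh_i|$ by an argument from [18]. For $A\subseteq[p]$, the polynomial $t\mapsto h_i(t\sigma_A,\sigma_{\setminus A})$ is bounded by $\gamma$ on $[-1,1]$. By Markov's inequality for polynomials, its derivative at $1$, namely $\sum_{j\in A}\sigma_j\partial_jh_i$, has absolute value at most $L^2\gamma$. Separating the positive and negative terms gives
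$$\sum_j|\partial_jh_i(\sigma)|\le2L^2\gamma. \tag{12}$$

By (5), the diagonal terms of the square sum to $\sum_i\mathbb E[u_i^2]$. For $i\ne j$, condition on all spins except $s=\sigma_i$ and $t=\sigma_j$. Their law is $e^{as+bt+Jst}/Z$, where $J=\partial_jh_i$ and
$$Z=2e^J\cosh(a+b)+2e^{-J}\cosh(a-b)\ge4\cosh J .$$
We have $\xi_i\xi_j=st\,e^{-as-bt-2Jst}$ and $st\,e^{-Jst}=st\cosh J-\sinh J$. Therefore
$$\mathbb E[\xi_i\xi_ju_iu_j\mid\sigma_{\setminus ij}]=\frac4Z\big(\cosh J\;\partial_ju_i\,\partial_iu_j-\sinh J\;\bar u_i\bar u_j\big),$$
where bars denote uniform averages over $s,t$.

Each value of $t$ has conditional probability at least $e^{-2\gamma}/2$. Hence $\bar u_i^2\le e^{2\gamma}\mathbb E[u_i^2\mid\sigma_{\setminus ij}]$, and likewise for $\bar u_j$. The last display is thus at most
$$\tfrac12\big((\partial_ju_i)^2+(\partial_iu_j)^2\big)+\tfrac12e^{2\gamma}|J|\;\mathbb E[u_i^2+u_j^2\mid\sigma_{\setminus ij}].$$
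Take expectations, sum over $i\ne j$ and use (12). ∎

**Proof of Lemma 2.** The mean vanishes by (5). We use the product rule
$$\partial_j(ab)(\sigma)=a(\sigma^j)\,\partial_jb(\sigma)+b(\sigma)\,\partial_ja(\sigma).$$
Regularity gives $v/2\le v_i\le5v$, $v_i(\sigma^j)\le Cv(\sigma)$ and $\|\nabla v_i\|\le Cv$. For $u_i=v_i\partial_ig$, it follows that
$$|\partial_ju_i|\le Cv\,|\partial_j\partial_ig|+|\partial_ig|\,|\partial_jv_i| .$$
Squaring, summing and applying Lemma 3 proves (8).

Put $D_0=\mathbb E[v^2g^2]$, $D_1=\mathbb E[v^2\|\nabla g\|^2]$ and $D_2=\mathbb E[v^2\|\nabla^2g\|^2]$. By (5), the product rule and regularity,
$$\mathbb E[vgY]=\sum_i\mathbb E\left[\frac{v_i\,\partial_ig}{\cosh h_i}\big(v(\sigma^i)\,\partial_ig+g\,\partial_iv\big)\right]\ge\frac{D_1}{18\cosh\gamma}-C\sqrt{D_0D_1}.$$
Cauchy–Schwarz and (8) bound the left side by $C\sqrt{D_0(D_1+D_2)}$. Hence
$$D_1^2\le C\,D_0(D_1+D_2).$$

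We now induct on the degree. For constant $g$, (9) holds with constant $A_0=0$. Suppose it holds with constant $A_{d-1}$ in degree at most $d-1$, and let $\deg g\le d$. Applying it to each $\partial_ig$ gives $D_2\le A_{d-1}D_1$. Therefore $D_1\le C(1+A_{d-1})D_0$, which completes the induction. ∎

## B Proofs of the upper bounds

Throughout this appendix, $f=\alpha T$ and $G=G_f$. We may assume that $n^*$ is finite.

**Proof of Theorem 2: Upper Bounds on the Cost of Polynomial Time.** With $c$ from Proposition 2, any two points of $\{\theta:\eta(\theta)<c/(2p^rn^*)\}$ are less than $3\alpha$ apart. Proposition 1 then gives (b).

For (a), let $\Delta=\max f-\min f$. Since $3\alpha\le1$, there is $\theta'\in[-1,1]$ at distance exactly $3\alpha$ from $\theta^*$. We have $\mu_{\theta'}\le e^{3\Delta}\mu_{\theta^*}$ pointwise, so Proposition 2 gives
$$\eta(\theta^*)\ge\frac{c\,e^{-3\Delta}}{p^rn^*}.$$
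If $\Delta\le\frac16\log p$, then $1/\eta(\theta^*)\le Cn^*p^{r+1/2}\le Cn^*p^L/\log^2p$, because $r\le L-1$.

Otherwise, for every $\sigma$ there is $\tau$ with $|f(\tau)-f(\sigma)|\ge\frac1{12}\log p$. By (6), $G\ge c\log^2p/p^L$ everywhere, so $1/\eta(\theta^*)\le Cp^L/\log^2p$. In both cases Proposition 1 applies. ∎

### B.1 Error bound

**Lemma 4 (Regularity of the Weights).** *Both $w=1/(1+G)$ and $\sqrt w$ are regular.*

**Proof.** Let $R=\sqrt{1+G}$, the Euclidean norm of the vector $(1,(\partial_Sf)_{S\ne\emptyset})$. Let $d_i^2=\sum_{S\ni i}(\partial_Sf)^2$, so that $d_i\le R$ and $\sum_id_i^2\le LR^2$.

Flipping spin $i$ changes $\partial_Sf$ by $-2\sigma_i\partial_{S\cup\{i\}}f$ if $i\notin S$, and leaves it unchanged otherwise. Thus $|R(\sigma^i)-R(\sigma)|\le2d_i$. This gives $R(\sigma^i)\le3R(\sigma)$ and, by symmetry, $R(\sigma^i)\ge R(\sigma)/3$.

It follows that $w(\sigma^i)\le9w(\sigma)$ and $|\partial_iw|\le12d_i/R^3$, so $w$ is regular. For $\sqrt w$, use $|\partial_i\sqrt w|\le|\partial_iw|/\sqrt w$. ∎

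**Proof of Proposition 1: Error Bound.** Write $\eta=\eta(\theta^*)=\mathbb E[wG]$. Let $X=w\|\nabla f\|^2\in[0,1]$, and let $\bar X$ be its sample mean. For all $\theta\in[-1,1]$,
$$\alpha^2\mathcal S_n''(\theta)\ge\tfrac12e^{-\gamma}\bar X. \tag{13}$$
Equation (10) with $v=\sqrt w$ gives $\mathbb EX\ge c\eta$. Since $\operatorname{Var}X\le\mathbb EX$, Chebyshev's inequality gives $\bar X\ge c\eta/2$ except with probability $C/(n\eta)$.

Next, $-\alpha\mathcal S_n'(\theta^*)$ is the sample mean of $Y=\sum_iw_i\xi_i\partial_if$. By Lemma 2 with $v=w$, we have $\mathbb EY=0$ and $\mathbb E[Y^2]\le C\,\mathbb E[w^2G]\le C\eta$. Hence $\alpha|\mathcal S_n'(\theta^*)|\le C\sqrt{\eta/n}$ with probability at least $0.95$.

On these two events, first-order optimality of the constrained minimizer $\widetilde\theta$ gives
$$|\widetilde\theta-\theta^*|\le\frac{|\mathcal S_n'(\theta^*)|}{\min\mathcal S_n''}\le\frac{C\alpha}{\sqrt{n\eta}} .$$
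Once $n\eta$ exceeds a large constant, this is at most $\alpha/2$ and both events hold with probability at least $0.9$.

The weights and $\bar X$ are rational numbers computable in polynomial time. If $\bar X=0$, the objective is constant. Otherwise, (13) shows that bisection on $\mathcal S_n'$, evaluated to polynomially many digits, locates $\widetilde\theta$ within $\alpha/2$. ∎

### B.2 Two-point bound

**Proof of Proposition 2: Two-Point Bound.** Assume $\theta'\ge\theta+3\alpha$. Let $P=\mu_\theta$, $Q=\mu_{\theta+3\alpha}$ and $B=\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}$. An estimator that succeeds at both parameters distinguishes them, so
$$0.64\le\operatorname{TV}(P^{\otimes n^*},Q^{\otimes n^*})^2\le1-B^{2n^*}\le n^*(1-B^2). \tag{14}$$

Put $a(\sigma,\tau)=P(\sigma)Q(\tau)$. Since $Q\propto Pe^{3f}$, we have $a(\tau,\sigma)=a(\sigma,\tau)e^{-3(f(\tau)-f(\sigma))}$. Therefore
$$1-B^2=\frac12\sum_{\sigma,\tau}\Big(\sqrt{a(\sigma,\tau)}-\sqrt{a(\tau,\sigma)}\Big)^2=\mathbb E_{\sigma\sim P,\,\tau\sim Q}\Big(1-e^{-\frac32(f(\tau)-f(\sigma))_+}\Big)^2 .$$

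The last integrand is nondecreasing in $f(\tau)$, and the law of $f$ increases stochastically with the parameter. Replacing $Q$ by $\mu_{\theta'}$ can therefore only increase the expectation. By (7), the integrand is at most
$$\tfrac94\min\big(1,(f(\tau)-f(\sigma))^2\big)\le Cp^r\left(\frac{G(\sigma)}{1+G(\sigma)}+\frac{G(\tau)}{1+G(\tau)}\right).$$
Thus $1-B^2\le Cp^r(\eta(\theta)+\eta(\theta'))$. Combine this with (14). ∎

## C Proof of the circuit embedding

Fix a rational $\beta\in(1,\gamma)$. Let $M_*>0$ solve $M_*=\tanh(\beta M_*)$, and let $\bar M\in(0,1]$ be a rational number within $1/p$ of $M_*$. A *Curie–Weiss block* consists of an odd number $N\le p$ of spins, with law proportional to $e^{\beta NM^2/2}$, where $M$ is their average. Its width is less than $\beta$. Define
$$x=\tfrac12(1+M/\bar M),\qquad y=\mathbf 1[M>0].$$
By symmetry $y$ is a fair bit, and $|x|\le C$ for large $p$. The following estimate is classical.

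**Lemma 5 (Concentration in a Phase).** *For large $N$, we have $\mathbb E[e^{cN(x-y)^2}\mid y]\le C$.*

**Proof.** By symmetry, take $y=1$. Let $F(M)$ be $\beta M^2/2$ plus the entropy of a Bernoulli variable of mean $(1+M)/2$. Then $F'(M)=\beta M-\operatorname{artanh}M$. On $[0,1]$, the function $F$ has its unique maximum at $M_*$, and $F''(M_*)<0$. Hence $F(M)\le F(M_*)-c(M-M_*)^2$ there.

By Stirling's formula, the total weight of the value $M$ is $\Theta(N^{-1/2}e^{NF(M)})$ on $[0,(1+M_*)/2]$. It is at most $e^{NF(M)}$ everywhere. The values within $N^{-1/2}$ of $M_*$ have total weight at least $ce^{NF(M_*)}$. Therefore
$$\mathbb P(M\mid y=1)\le CN^{-1/2}e^{-cN(M-M_*)^2}.$$
Sum over $M$, using $|x-1|\le C(|M-M_*|+1/N)$. ∎

**Proof of Proposition 3: Embedding a Circuit.** In this proof, constants may also depend on $K$ and $C_0$.

*Construction.* For a NAND gate with inputs $a,b$ and output $1-e$, the polynomial $ab-2e(a+b)+3e$ vanishes on correct Boolean values and is at least $1$ on incorrect ones. Sum these polynomials over the gates and add $1-y_{\rm out}$, where $y_{\rm out}$ is the output wire. The resulting quadratic $P$ vanishes on $\mathcal A$ and is at least $1$ on $\{0,1\}^k\setminus\mathcal A$. Its coefficients have $\ell_1$-norm $O(k)$.

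Give each label a block of size between $p/(4K)$ and $p/(2K)$. Give every other wire a block of size between $p^{9/10}$ and $2p^{9/10}$. For large $p$ this uses at most $p$ spins, and we leave the others free. Let $\nu$ be the product of the block laws and the uniform law on the free spins. Let $x(\sigma)$ and $y(\sigma)$ collect the variables of the $k$ blocks. Define
$$V_\theta=-\lceil p^{1/10}\rceil P+U+\theta W,\qquad\mu_\theta(\sigma)\propto\nu(\sigma)\,e^{V_\theta(x(\sigma))}.$$
This has the form (1) with $T=W(x(\sigma))$, and its coefficients are computable in polynomial time.

*Width.* The coefficients of $V_\theta$ have $\ell_1$-norm $O(p^{3/20})$. Each $x_a$ is affine in the spins, has bounded $\ell_1$-norm, and puts weight $O(p^{-9/10})$ on any one spin. Expanding the products shows that $V_\theta$ adds $O(p^{3/20-9/10})$ to the width. Reducing by $\sigma_i^2=1$ cannot increase this amount. The width is thus at most $\beta+o(1)\le\gamma$.

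*Weights of the phases.* Let $\mathcal G=\{\|x(\sigma)-y(\sigma)\|_\infty\le p^{-1/4}\}$. Lemma 5 gives $\nu(\mathcal G^c\mid y)\le Cke^{-cp^{2/5}}$. Moreover, $|V_\theta(x)|\le Cp^{3/20}$ everywhere, and
$$|V_\theta(x)-V_\theta(y)|\le Cp^{-1/10}\quad\text{on }\mathcal G. \tag{15}$$
Hence, uniformly in $\theta$ and $y\in\{0,1\}^k$,
$$\mathbb E_\nu[e^{V_\theta(x)}\mathbf 1_{\mathcal G}\mid y]=(1+o(1))e^{V_\theta(y)},\qquad\mathbb E_\nu[e^{V_\theta(x)}\mathbf 1_{\mathcal G^c}\mid y]\le e^{-cp^{2/5}}. \tag{16}$$

All $2^k$ patterns $y$ are equally likely under $\nu$. We have $e^{V_\theta(y)}\ge p^{-C}$ on $\mathcal A$, and $e^{V_\theta(y)}\le p^Ce^{-p^{1/10}}$ off $\mathcal A$. Since $k\le p^{1/20}$ and $\mathcal A\ne\emptyset$,
$$\mu_\theta\big(\mathcal G\cap\{y(\sigma)\in\mathcal A\}\big)\ge1-e^{-p^{1/20}} .$$
By (16), conditionally on this event each $y$ has probability at most $2\pi_\theta(y)$. This proves (i). For $y\in\mathcal A$, it also gives
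$$\mu_\theta\big(\mathcal G\cap\{y(\sigma)=y\}\big)\ge1-2(1-\pi_\theta(y))-e^{-p^{1/20}}. \tag{17}$$

*Sampling a phase.* Let $\nu_{y,\theta}=\mu_\theta(\,\cdot\mid\mathcal G,\ y(\sigma)=y)$ and $\nu_y=\nu_{y,0}$. To sample $\nu(\cdot\mid y)$, draw each block average from its explicit one-dimensional law, and then draw a uniform configuration with that average. Accept with probability $\frac12\mathbf 1_{\mathcal G}e^{V_0(x)-V_0(y)}$. By (15) and (16), this is a valid rejection sampler for $\nu_y$, with acceptance rate $\frac12+o(1)$. Polynomially many trials and digits give (ii).

*Dependence on the parameter.* The laws $\nu_{y,\theta}\propto\nu_ye^{\theta T}$ form an exponential family. By (15) and (16), $\nu_{y,\theta}\le2\nu(\cdot\mid y)$. Hence
$$\operatorname{KL}(\nu_{y,\theta}\,\|\,\nu_y)\le\tfrac12\max_{|t|\le1}\operatorname{Var}_{\nu_{y,t}}(T)\le\mathbb E_\nu\big[(W(x)-W(y))^2\mid y\big].$$
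Under the hypothesis of (iii), $|W(x)-W(y)|\le C\log p\,\max_a|x_a-y_a|^d$, where $a$ ranges over the labels. Their blocks have size $\Theta(p)$, so Lemma 5 bounds the divergence by $Cp^{-d}\log^2p$. Pinsker's inequality for $n$ samples, together with (17), proves (4). ∎

## D Proofs of the lower bounds

We use the theorem of Valiant and Vazirani [19]. It gives a randomized polynomial-time map on formulas that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with at least inverse polynomial probability. Consequently, finding the solution of every uniquely satisfiable formula in randomized polynomial time implies $\mathsf{NP}=\mathsf{RP}$. Doing so with polynomial-size circuits implies $\mathsf{NP}\subseteq\mathsf{P/poly}$. As in [9], we recover the solution one bit at a time.

Both reductions use a constant integer $m$, on which other constants may depend, and
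$$\lambda=m(L+1)\lceil\log_2p\rceil,\qquad\text{so that}\qquad e^{-\lambda/m}\le p^{-L-1}.$$

### D.1 Worst-case parameter

**Proof of Theorem 3: Lower Bound at the Worst Parameter.** Let $\varphi$ have a unique satisfying assignment $\omega$, and fix an index $j$. Put $s=+1$ if $\omega_j=1$ and $s=-1$ otherwise. We show how to compute $s$.

*The family.* Let $m=\lceil2/\alpha\rceil$. Introduce labels $z_a^+,z_a^-$ for the integers $|a|<m$, and further inputs $u$. The circuit accepts $(z^+,z^-,u)$ in exactly three cases:

1. $z^+=0$, $z^-=0$ and $u=0$.
2. $z^+\ne0$, $z^-=0$, $\varphi(u)=1$ and $u_j=1$.
3. $z^+=0$, $z^-\ne0$, $\varphi(u)=1$ and $u_j=0$.

Apply Proposition 3, with $p$ a large enough polynomial in the size of $\varphi$, to
$$W=\lambda\sum_a\big((z_a^+)^L-(z_a^-)^L\big),\qquad U=-\lambda\sum_a\frac am\,(z_a^++z_a^-).$$
This construction does not use $\omega$. Accepting computations correspond bijectively to values of the vector $z^s$. Under $\pi_\theta$, its coordinates are independent, and $z_a^s=1$ has odds
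$$\exp\big(\lambda(s\theta-a/m)\big). \tag{18}$$

*One sample suffices.* Read $z^s$ from $y(\sigma)$. By (18) and Proposition 3(i), the following holds with probability $1-o(1)$, uniformly in $\theta$: $z_a^s=1$ whenever $a/m\le s\theta-1/m$, and $z_a^s=0$ whenever $a/m\ge s\theta+1/m$.

Let $\widehat t$ be the largest $a/m$ with $z_a^s=1$, or $-1$ if there is none. On this event, $|s\widehat t-\theta|\le2/m\le\alpha$. An estimator with unlimited computation can find $s$, so $n^*(\alpha)=1$.

*Simulation.* Let $y^0$ be the accepting computation on the all-zero input. At $\theta^*=-s$, all odds in (18) are at most $p^{-L-1}$. Thus $1-\pi_{\theta^*}(y^0)\le2mp^{-L-1}$. All derivatives of $W$ of orders $1,\dots,L-1$ vanish at $y^0$. For $n\le cp^L/\log^2p$, equation (4) gives
$$\operatorname{TV}\big(\mu_{\theta^*}^{\otimes n},\nu_{y^0}^{\otimes n}\big)\le o(1)+C\sqrt c\le0.05,$$
provided that $c$ is small and $p$ is large.

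We can sample $\nu_{y^0}$ without knowing $s$. On these samples, the assumed estimator returns the sign $-s$ with probability at least $0.6$. Majority voting, repeated for each $j$, recovers $\omega$ in randomized polynomial time. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

**Remark 1.** At $\theta^*=-s$, we have $\rho=\Theta(\lambda^2p^{-L})$. The lower bound follows from (6) and (10), since $\max T-\min T\ge\lambda$. For the upper bound, a spin in label block $a$ satisfies $|\partial_iT|\le C\lambda p^{-1}(|x_a|+1/p)^{L-1}$. On $\mathcal G\cap\{y(\sigma)=y^0\}$, Lemma 5 bounds the contribution to $\rho$ by $C\lambda^2p^{-L}$. The complementary event has probability $O(p^{-L-1})$, and $\|\nabla T\|^2\le C\lambda^2/p$ everywhere.

### D.2 Typical parameter

For $e\in\{0,1\}$, let $\mathcal U_\ell^e$ be the set of formulas, encoded in $\ell$ bits with padding allowed, that have a unique satisfying assignment and whose satisfying assignment has first bit $e$. The next lemma lets such a formula hide its bit. The proof is the minimax argument due to Nisan that appears in [20].

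**Lemma 6 (Hiding a Bit).** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, and fix $\delta,\kappa>0$. For infinitely many $\ell$, there are distributions $\mathcal D_0$ on $\mathcal U_\ell^0$ and $\mathcal D_1$ on $\mathcal U_\ell^1$ that no circuit of size $\ell^\kappa$ distinguishes with advantage greater than $\delta$.*

**Proof.** Suppose this fails for all large $\ell$. Consider the finite zero-sum game in which one player picks $(\varphi_0,\varphi_1)\in\mathcal U_\ell^0\times\mathcal U_\ell^1$. The other picks a circuit $D$ of size at most $\ell^\kappa+1$ and receives $D(\varphi_1)-D(\varphi_0)$.

By the minimax theorem, some random circuit $D$ satisfies $\mathbb ED(\varphi_1)-\mathbb ED(\varphi_0)\ge\delta$ for all pairs. By Hoeffding's inequality and a union bound, some list of $O(\ell/\delta^2)$ circuits has average within $\delta/3$ of $\mathbb ED$ on all $2^\ell$ inputs. Thresholding this average separates $\mathcal U_\ell^0$ from $\mathcal U_\ell^1$.

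Reordering the variables yields every bit of the unique solution with polynomial-size circuits. This implies $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction. ∎

**Proof of Theorem 4: Lower Bound at a Typical Parameter.** Fix an integer $m\ge\max(1/\alpha,8/\epsilon)$. Let $\mathcal J=\{-m,\dots,m^2+m\}$, and choose $b$ with $2^b>4m^5$. Take $\mathcal D_0,\mathcal D_1$ from Lemma 6, with $\delta=1/(mb|\mathcal J|)$ and with $\kappa$ specified below.

*A random family.* Independently draw $s$ uniformly from $\{1,\dots,m^2\}$ and $A$ uniformly from $\{m^5+1,\dots,2m^5\}$. For $j\in\mathcal J$, put
$$e_j=A+js\in[0,2^b).$$
For $0\le h<b$, independently draw a formula $\varphi_{j,h}$ from $\mathcal D_e$, where $e$ is the $h$-th binary digit of $e_j$.

The circuit has labels $(z_j)_{j\in\mathcal J}$ and $(z'_h)_{0\le h<b}$, and further inputs $u_h\in\{0,1\}^\ell$. It accepts when exactly one $z_j$ equals $1$ and, for this $j$ and every $h$, the string $u_h$ is a satisfying assignment of $\varphi_{j,h}$ padded with zeros, with first bit $z'_h$. There is exactly one accepting computation $y^j$ for each $j$. In it, $z'$ encodes $e_j$.

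Apply Proposition 3, with $p$ a fixed large enough polynomial in $\ell$, to
$$W=\lambda m\sum_jj\,\psi(z_j),\qquad U=\lambda\Big(\sum_h2^hz'_h-\frac12\sum_jj^2z_j\Big),$$
where $\psi$ is defined in (11). Completing the square gives
$$\pi_\theta(y^j)\propto\exp\Big(-\frac\lambda2(j-s-m\theta)^2\Big). \tag{19}$$

*One sample suffices.* Some $j\in\mathcal J$ is within $1/2$ of $s+m\theta$. Each $j$ at distance more than $1$ has relative weight at most $e^{-3\lambda/8}$. By Proposition 3(i), reading $j$ from one sample and returning $(j-s)/m$ gives error at most $1/m\le\alpha$ with probability $1-o(1)$. Thus every family in the support of the construction has $n^*(\alpha)=1$.

*The estimator learns almost nothing.* Fix $\theta^*$ with $|m\theta^*-i|\le\frac12-\frac1m$ for some integer $i$. This excludes a fraction $2/m$ of $[-1,1]$. Put $j^*=s+i$. If $|\widehat\theta-\theta^*|\le\alpha$, then the event
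$$E_i=\big\{|\widehat\theta-i/m|\le\alpha+1/(2m)\big\}$$
occurs. We bound its probability, over both the family and the samples, by changing the experiment three times.

First, replace the samples by the output of the sampler for $\nu_{y^{j^*}}$. By (19), $1-\pi_{\theta^*}(y^{j^*})\le|\mathcal J|\,p^{-L-1}$. By (11), Proposition 3(iii) applies with $d=r$. For $n\le cp^r/\log^2p$, the probability of $E_i$ changes by at most $o(1)+C\sqrt c$. This is at most $1/m$ for large $\ell$ and a small $c$ that does not depend on the estimator.

Second, condition on $(s,A)$. One at a time, replace the formulas $\varphi_{j,h}$ with $j\ne j^*$ by independent draws from $\mathcal D_0$. Each replacement changes the probability of $E_i$ by at most $\delta$. Otherwise, by averaging, we could fix all other formulas, the solutions of the formulas $\varphi_{j^*,h}$, and all random bits, while keeping an advantage greater than $\delta$. The remaining computation takes one formula as input, builds the family, evaluates $y^{j^*}$, runs the sampler and the estimator, and tests $E_i$. It is a circuit of size at most $\ell^\kappa$, for a $\kappa$ depending only on the estimator and the fixed constants. With this $\kappa$, we would contradict Lemma 6. The total change is at most $b|\mathcal J|\delta=1/m$.

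Third, the experiment now depends on $(\theta^*,s,A)$ only through the pair
$$(j^*,e_{j^*})=\big(s+i,\ A+(s+i)s\big).$$
We have $|i|\le m$ and $|(s+i)s|\le2m^4$. The law of this pair is therefore within total variation $m/m^2+2m^4/m^5=3/m$ of the law of $(s,A)$. Replace it by the latter law. The output $\widehat\theta$ then has a distribution $Q$ that does not depend on $\theta^*$.

Since $E_i$ implies $|\widehat\theta-\theta^*|\le\alpha+1/m$, the three steps give
$$\mathbb P_{\theta^*}\big(|\widehat\theta-\theta^*|\le\alpha\big)\le Q\big([\theta^*-\alpha-\tfrac1m,\ \theta^*+\alpha+\tfrac1m]\big)+\frac5m .$$
Averaged over uniform $\theta^*\in[-1,1]$, the first term on the right is at most $\alpha+1/m$. Adding the excluded fraction, the overall probability is at most $\alpha+8/m\le\alpha+\epsilon$. Some family in the support has probability no greater than this average. The argument applies to infinitely many $\ell$, and hence to infinitely many $p$. ∎
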